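\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lev}{lev}

\title{Classifying the Relaxation Gap of Finite-Horizon\\ Restless Multi-Armed Multi-Action Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a finite-horizon restless bandit with multiple actions can approach the bound given by its occupancy-measure linear program, when the population and the budget are both multiplied by $\rho$. The total gap is known to be $O(\sqrt\rho)$ in general, and bounded or exponentially small under non-degeneracy assumptions. We classify it for every instance. The gap is exponentially small, or of constant order, or of order $\rho^{1/2^d}$ up to a factor $\sqrt{\log\rho}$, where $d$ is a positive integer that we call the \emph{depth}. No other rate occurs. The case that applies and the depth can be computed in polynomial time. The lower bounds hold for all policies, and the upper bounds are attained by an explicit \emph{Nested-Reserve Policy}. With one budget per period and horizon $T$, the possible finite depths are exactly $1,\dots,T(T-1)/2$. Thus the exponents $1/4$ and $1/8$ appear already with three periods and two actions. We also obtain necessary and sufficient conditions for a bounded gap and for a vanishing gap. The classification covers weakly coupled Markov decision processes with several resources.
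\end{abstract}

\section{Introduction}

We study the restless multi-armed bandit problem \cite{whittle} over a finite horizon, with several actions per arm. Each arm is a Markov decision process (MDP), and the arms interact only through a budget that must be met in every period. The joint state space is too large for dynamic programming. The usual remedy is to enforce the budget only in expectation, which gives a linear program (LP) over occupancy measures. The solution of this LP is used to build policies, and its value is used to certify them. Both uses lead to the same question: how much of the LP value can a feasible policy collect?

Xiong, Li and Singh \cite{xls} consider $N$ classes of multi-action arms, with $\rho$ arms in each class and a budget proportional to $\rho$. Their asymptotic optimality theorem states that an index policy built from the LP loses $o(\rho)$, and their experiments examine the size of this loss against the LP bound. Related policies lose $o(\rho)$ \cite{hu}, $O(\sqrt\rho\log\rho)$ \cite{zayas} and $O(\sqrt\rho)$ \cite{bs}. For binary actions, Zhang and Frazier \cite{zf} obtained a bounded loss under a \emph{non-degeneracy} condition, and Gast, Gaujal and Yan \cite{ggy} improved this to an exponentially small loss. Extensions to multiple actions and resources appear in \cite{bz,ggy2}. Without non-degeneracy, Fu, Moran and Ni\~no-Mora \cite{fu} prove exponential bounds on the probability of a fixed per-arm deviation, which do not determine the order of the expected loss.

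These results leave three questions open. First, non-degeneracy is only a sufficient condition for a small gap. It is shown in \cite{ggy} to characterize the existence of locally linear policies that follow the LP solution, but this says nothing about other policies. Second, the lower bounds of \cite{ggy,ywy} against all policies concern particular examples. Yan, Wang and Ying \cite{ywy} exhibit an instance with gap $\Theta(\sqrt\rho)$ and expect the same of many degenerate instances. To our knowledge, it was not known which instances behave this way, or whether any rate between $1$ and $\sqrt\rho$ is possible over a finite horizon. Third, with multiple actions, rounding can separate a bounded gap from a vanishing one, and the exponential bound of \cite{ggy2} assumes that rounding can be done perfectly.

This paper answers all three questions. Our contributions are as follows.

\smallskip\noindent$\bullet$ \textbf{A classification of all instances.}
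We attach to each instance two numbers $d,q\in\{1,2,\dots\}\cup\{\infty\}$, both computable in polynomial time. If $d$ is finite, the gap is $\rho^{2^{-d}}$ up to a logarithmic factor. Otherwise it is exponentially small when $q$ divides $\rho$, and of constant order when it does not (Theorem~\ref{thm:main}). Total gaps such as $\rho^{1/3}$, $\log\rho$ and $1/\rho$ are therefore impossible. We assume neither indexability, non-degeneracy, nor uniqueness of the LP solution.

\smallskip\noindent$\bullet$ \textbf{A policy with the optimal exponent.}
Our policy follows one optimal LP solution with almost all arms. It absorbs their fluctuations with about $\rho^{1/2}$ arms that follow a second optimal solution, absorbs the fluctuations of those with about $\rho^{1/4}$ arms that follow a third, and so on.

\smallskip\noindent$\bullet$ \textbf{The exact set of exponents.}
With one resource and horizon $T$, the positive exponents that occur are exactly $2^{-1},\dots,2^{-T(T-1)/2}$ (Theorems~\ref{thm:depth} and~\ref{thm:examples}). Both ends of the logarithmic range in Theorem~\ref{thm:main} are attained. For every $d\ge2$ there are instances of depth $d$ on which policies that follow a fixed LP solution lose order $\sqrt\rho$.

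\smallskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $U(F)=\sum_{j\in F}U_j$. The positive constants $c,C$, and those in $O,\Omega,\Theta$, may depend on the instance but not on $\rho$.

\section{System Model}\label{sec:model}

An instance has a horizon $T$, a finite state space $\cS$, actions $\{0,\dots,A\}$ and $m$ resources. An arm in state $s$ that receives action $a$ in period $t$ earns a mean reward $r_t(s,a)$ and uses $\kappa_{t,i}(s,a)\in\Z_{\ge0}$ units of resource $i$. It then moves to $s'$ with probability $P_t(s'|s,a)$, independently of the other arms. The passive action $0$ uses no resources. Different classes of arms are represented by disjoint parts of $\cS$.

The instance also specifies $x\in\Z_{\ge0}^{\cS}$ with $\sum_sx_s=N\ge1$, and budgets $K_{t,i}\in\Z_{\ge0}$. At an integer scale $\rho\ge1$, exactly $\rho x_s$ arms start in state $s$, and at most $\rho K_{t,i}$ units of resource $i$ may be used in period $t$, on every sample path. Independent random initial states can be modeled by adding one period at the start.

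A policy may be randomized, may use the whole history, and may depend on $\rho$. Let $\cF_t$ be the history up to and including the actions of period $t$. Let $R(\pi,\rho)$ be the expected total reward of a policy $\pi$. By backward induction, some deterministic policy is optimal.

We call an instance \emph{standard} if $m=1$, action $a$ costs $a$, the data do not depend on $t$, rewards lie in $[0,1]$, and passive arms earn nothing. This is the setting of \cite{xls}. Our classification holds for all instances, and our examples are standard.

\section{A Policy with the Optimal Exponent}\label{sec:policy}

\subsection{The Relaxed Problem}

Let $J_t$ consist of the triples $(t,s,a)$ and the pairs $(t,i)$ with $i\in[m]$, and let $J=\bigcup_tJ_t$. We call the elements of $J$ \emph{variables} and write $t(j)$ for the period of $j$. A run of a policy defines $U\in\Z_{\ge0}^J$. Here $U_{t,s,a}$ counts the arms in state $s$ that receive action $a$ in period $t$, and the \emph{slack} $U_{t,i}$ is the unused amount of resource $i$.

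Consider the Euclidean space with orthonormal basis $\{e_{t,s}\}\cup\{f_{t,i}\}$, where $t\in[T]$, and put $e_{T+1,s}=0$. Give each variable a random \emph{column}:
\[
\mathbf B_{t,s,a}=e_{t,s}+\sum_i\kappa_{t,i}(s,a)f_{t,i}-e_{t+1,s'},\quad s'\sim P_t(\cdot|s,a),
\qquad \mathbf B_{t,i}=f_{t,i}.
\]
Let $\cC_j$ be the set of values that $\mathbf B_j$ takes with positive probability. Let $B$ be the matrix with columns $B_j=\E\mathbf B_j$, and let
$b=\sum_sx_se_{1,s}+\sum_{t,i}K_{t,i}f_{t,i}$.

In each period, every arm and every unit of slack realizes one column. The state terms telescope along the trajectory of each arm, so
\begin{equation}\label{eq:cons}
\text{the realized columns of a run sum to }\rho b.
\end{equation}
Define the \emph{noise} $\xi_j$ as the sum of $B_j-v$ over the $U_j$ columns $v$ realized at variable $j$. Then \eqref{eq:cons} reads
\begin{equation}\label{eq:noise}
BU=\rho b+\sum_{j\in J}\xi_j .
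\end{equation}
Given $\cF_{t(j)}$, the vector $\xi_j$ is a sum of $U_j$ independent centered vectors of norm at most $2$. It lies in the span of
\[
\Delta_j=\{v-v':v,v'\in\cC_j\},
\]
and so involves only the rows $e_{t(j)+1,s}$. Taking expectations in \eqref{eq:noise} shows that $\E U/\rho$ is feasible for the occupancy-measure LP
\begin{equation}\label{eq:lp}
V=\max\{r^\top\mu:\ B\mu=b,\ \mu\ge0\},
\end{equation}
in which slack variables have reward zero. Its feasible set is nonempty and compact. The gap of a policy and the \emph{relaxation gap} are
\[
g^\pi(\rho)=\rho V-R(\pi,\rho),\qquad g(\rho)=\min_\pi g^\pi(\rho).
\]
Both are totals over all arms.

Let $F_0$ be the union of the supports of the optimal solutions of \eqref{eq:lp}. By strict complementarity \cite{gt}, there is an optimal dual solution $y$ whose reduced costs $\zeta=B^\top y-r$ vanish on $F_0$ and are positive elsewhere. Hence every feasible point supported in $F_0$ is optimal. Moreover $g^\pi(\rho)=\E[\zeta^\top U]$, so
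\begin{equation}\label{eq:loss}
c\,\E U(J\setminus F_0)\le g^\pi(\rho)\le C\,\E U(J\setminus F_0)\qquad\text{for all }\pi\text{ and }\rho.
\end{equation}

\subsection{The Depth of an Instance}

For $F\subseteq J$, let $\core(F)$ be the union of the supports of the feasible points of \eqref{eq:lp} that are supported in $F$. It is empty if there is no such point. Otherwise, by averaging, it is itself the support of a feasible point. Define a subspace and a lattice by
\[
W_t(F)=\spn_{\mathbb R}\{B_i: i\in F,\ t(i)\ge t\},\qquad
L_t(F)=\spn_{\Z}\{v\in\cC_i: i\in F,\ t(i)\ge t\}.
\]
We say that $F$ \emph{absorbs} $j$ if $\Delta_j\subseteq W_{t(j)+1}(F)$. This means that the noise of $j$ can be offset, after it has been observed, by signed changes to later variables of $F$. We say that $F$ \emph{integrally absorbs} $j$ if $\Delta_j\subseteq L_{t(j)+1}(F)$.

Starting from $G_0=F_0$, we prune repeatedly:
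\begin{align*}
F_{k+1}&=\core\{j\in F_k:\ F_k\text{ absorbs }j\},\\
G_{k+1}&=\core\{j\in G_k:\ G_k\text{ integrally absorbs }j\}.
\end{align*}
Both sequences decrease, and reach limits $F_\infty$ and $G_\infty$ within $|J|$ steps. The \emph{depth} $d$ and the \emph{modulus} $q$ of the instance are
\[
d=\min\{k\ge1:F_k=\emptyset\},\qquad q=\min\{n\ge1: nb\in L_1(G_\infty)\}.
\]
Here $\min\emptyset=\infty$, and $\infty$ divides no positive integer. Thus $\rho b\in L_1(G_\infty)$ if and only if $q$ divides $\rho$.

\subsection{The Nested-Reserve Policy}\label{sec:nested}

The policy maintains a target $Y\in\mathbb R^J$ for the counts $U$. It starts from a plan $\bar Y$ with $B\bar Y=\rho b$, and corrects the noise of the variables in a set $Q$. For each $j\in Q$ it uses a linear map $\Gamma_j:\spn\Delta_j\to\mathbb R^J$ such that $B\Gamma_j\delta=\delta$ and $\Gamma_j\delta$ is supported on periods after $t(j)$. If $F$ absorbs $j$, there is such a map whose values are supported in $F$.

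\begin{algorithm}[h]
\caption{Nested-Reserve Policy}\label{alg}
\textbf{Input}: a plan $\bar Y$, a set $Q$ and maps $(\Gamma_j)_{j\in Q}$.
\begin{algorithmic}[1]
\STATE Set $Y\leftarrow\bar Y$.
\FOR{$t=1,\dots,T$}
\STATE For each $(s,a)$ with $a\ne0$, in a fixed order, give action $a$ to $\lfloor\max\{Y_{t,s,a},0\}\rfloor$ unassigned arms in state $s$. If the remaining arms or budgets do not permit this, assign as many as they permit.
\STATE Leave all other arms passive and observe the transitions.
\STATE Set $Y\leftarrow Y+\sum_{j\in Q\cap J_t}\Gamma_j\xi_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Finite depth.}
For $0\le k<d$, fix a feasible point $\mu^k$ with support $F_k$. Let $\ell=\lceil\log_2\rho\rceil$ and put
\begin{equation}\label{eq:plan}
n_{d-1}=\rho,\qquad n_{k-1}=\big\lceil\beta\sqrt{\ell n_k}\,\big\rceil\quad(1\le k<d),\qquad
\bar Y=\rho\mu^{d-1}+\sum_{k=0}^{d-2}n_k(\mu^k-\mu^{d-1}).
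\end{equation}
The constant $\beta$ is fixed in the proof of Lemma~\ref{lem:finite}. The \emph{level} of $j\in F_0$ is $\lev(j)=\max\{k:j\in F_k\}$, and variables outside $F_0$ have level $0$. We take $Q=F_1$. A variable $j$ of level $k\ge1$ is absorbed by $F_{k-1}$, and we choose $\Gamma_j$ with values supported in $F_{k-1}$.

\smallskip\noindent\textbf{Infinite depth.}
We take $\bar Y=\rho\mu$ for a feasible $\mu$ with support $F_\infty$, and $Q=F_\infty$. This set absorbs each of its variables, so we choose every $\Gamma_j$ with values supported in $F_\infty$. When $q$ divides $\rho$, we use instead an integer-valued version of this construction on $G_\infty$, given in Lemma~\ref{lem:exp}.

\begin{remark}
Linear corrections around an LP solution underlie the locally linear policies of \cite{ggy,ggy2}, and square-root safety margins are classical. The new elements here are the pruning sequence and the use of $d$ optimal solutions at $d$ different scales. The pruning resembles facial reduction in conic optimization \cite{bw}, where $d$ reduction steps lead to error bounds with exponent $2^{-d}$ \cite{sturm}. We use no result from that theory.
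\end{remark}

\subsection{Classification of the Gap}

\begin{theorem}\label{thm:main}
For every instance there are $c,C>0$ such that the following hold for all sufficiently large $\rho$.
\begin{enumerate}
\item[(i)] If $d<\infty$, then
$\ c\,\rho^{2^{-d}}\le g(\rho)\le C\,\rho^{2^{-d}}(\log\rho)^{1/2-2^{-d}}$.
\item[(ii)] If $d=\infty$ and $q$ does not divide $\rho$, then $c\le g(\rho)\le C$.
\item[(iii)] If $d=\infty$ and $q$ divides $\rho$, then either $g(\rho)=0$ or $e^{-C\rho}\le g(\rho)\le e^{-c\rho}$.
\end{enumerate}
The Nested-Reserve Policy satisfies each upper bound. For rational data, $d$ and $q$ can be computed in polynomial time, and the policy computes its action counts in time polynomial in the input size and $\log\rho$.
\end{theorem}

The exponent comes from repeated squaring. Suppose that a policy places $o(\omega)$ arms outside $F_k$. If $F_k$ does not absorb $j$, then the noise of $j$ forces about $\sqrt{U_j}$ units out of $F_k$, so $U_j=o(\omega^2)$. The policy therefore places $o(\omega^2)$ arms outside $F_{k+1}$. Starting from $\omega=\rho^{2^{-d}}$, after $d$ steps there is no room left for the population. Appendix~\ref{app:main} proves this with bounds in probability. Bounds in expectation would fail, because a policy may use a noisy variable heavily on a rare event.

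\begin{corollary}\label{cor:nsc}
The gap $g$ is bounded if and only if some optimal solution of \eqref{eq:lp} has a support that absorbs each of its variables. Likewise, $\liminf_\rho g(\rho)=0$ if and only if some optimal solution has a support that integrally absorbs each of its variables.
\end{corollary}

Suppose that $m=1$ and action $a$ costs $a$. Call period $t$ \emph{rigid} for $F$ if $F$ contains no slack variable of period $t$, and at most one action for each state in that period. For binary actions, the absence of rigid periods for $F_0$ is the non-degeneracy condition of \cite{zf,ggy}, adapted to an inequality budget.

\begin{corollary}\label{cor:special}
(a) If \eqref{eq:lp} has a unique optimal solution, then $g(\rho)$ is either $O(1)$ or $\Theta(\sqrt\rho)$.

(b) Suppose that $m=A=1$, action $a$ costs $a$, all transition probabilities are positive, and $0<K_{t,1}<N$ for all $t$. If some period $t\ge2$ is rigid for $F_0$, then $g(\rho)=\Theta(\sqrt\rho)$. Otherwise $g(\rho)\le e^{-\Omega(\rho)}$.
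\end{corollary}

\begin{remark}
Part (b) shows that the behavior found by example in \cite{ywy} holds whenever an instance with positive transitions is degenerate after the first period. Its exponential alternative recovers the rate of \cite{ggy}. Part (a) shows that the intermediate exponents require ties in the LP. Our lower bounds concern the distance to the LP value. Under uniqueness, the policy of \cite{ywy} is within a polylogarithmic term of the true optimum even when $g(\rho)=\Theta(\sqrt\rho)$.
\end{remark}

\section{The Attainable Rates}\label{sec:rates}

\subsection{A Bound on the Depth}

The pruning may involve many states and actions, but its length does not depend on their number.

\begin{theorem}\label{thm:depth}
If $d<\infty$, then $d\le m\binom T2$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that a gap of $o(\rho^{2^{-mT(T-1)/2}})$ along any subsequence already implies a bounded gap.

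\subsection{Instances of Every Depth}

Call a family of policies \emph{proportional} if there is a vector $u$, independent of $\rho$, such that the first-period counts satisfy $\E\|(U_j)_{j\in J_1}-\rho u\|=O(\sqrt\rho)$. Later periods are unrestricted. This includes every policy that rounds a fluid control chosen independently of $\rho$, as in \cite{ggy}. It also includes policies that draw actions from a fixed LP solution and truncate them to the budget, as the index policy of \cite{xls} does.

\begin{theorem}\label{thm:examples}
(a) For every $T\ge2$ and $1\le d\le\binom T2$, there is a standard instance with two actions, horizon $T$ and depth $d$ such that
\[
g(\rho)=\Theta\big(\rho^{2^{-d}}(\log\rho)^{1/2-2^{-d}}\big).
\]
On this instance, every proportional family of policies has $g^\pi(\rho)=\Omega(\sqrt\rho)$.

(b) For every $d\ge1$, there is a standard instance with three actions, horizon $d+1$ and depth $d$ such that $g(\rho)=\Theta(\rho^{2^{-d}})$.
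\end{theorem}

\begin{remark}
Neither bound in Theorem~\ref{thm:main}(i) can therefore be improved in terms of $d$. In (a), each reserve must be committed before the noise that it absorbs is seen, and this causes the logarithm. In (b), every correction can be made afterwards. For $d\ge2$, the proportional policies in (a) also lose $\Omega(\sqrt\rho)$ against the optimal policy. In particular, the bounded loss suggested in \cite[Remark~2]{xls} does not hold in general.
\end{remark}

\begin{remark}
The modulus is nontrivial even in one period. Take $T=N=K_{1,1}=1$ and $A=2$, let action $a$ cost $a$, and give reward $1$ to action $2$ only. Then $q=2$, and $g(\rho)=\rho/2-\lfloor\rho/2\rfloor$.
\end{remark}

\section{Conclusion}

We classified the accuracy of the occupancy-measure relaxation for every finite-horizon restless multi-action bandit. One pruning procedure over the reals gives the growth exponent of the gap, and the same procedure over the integers decides whether a bounded gap vanishes. The sets produced by the pruning also specify a policy with the best possible exponent. Our constants depend on the instance. For $2\le d<\infty$, we have not determined the exact logarithmic factor of each individual instance, and Theorem~\ref{thm:examples} shows that it is not a function of the depth alone.

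\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Lower Bounds}

Fix a sequence of scales $\rho\to\infty$ and one policy for each scale. Write $X=o_P(\omega)$ if $\Pb(|X|>\epsilon\omega)\to0$ for every $\epsilon>0$. For deterministic $\omega=\omega(\rho)\in[1,\rho]$, we say that $F$ \emph{confines at scale $\omega$} if $U(J\setminus F)=o_P(\omega)$. Since $U$ is integral, confinement at scale $1$ means that $\Pb(U(J\setminus F)=0)\to1$. Let $p_{\min}$ be the smallest positive transition probability.

For a fixed vector $w$, put
\[
Z_t=\sum_{j\in J_t}w^\top\xi_j,\qquad
\sigma_t^2=\E[Z_t^2\mid\cF_t]=\sum_{j\in J_t}U_j\operatorname{Var}(w^\top\mathbf B_j).
\]

\begin{lemma}\label{lem:anti}
There is $\gamma>0$, depending only on $w$ and the instance, such that for each $t$ and each sign,
\[
\Pb\Big(\pm\sum_{\tau\ge t}Z_\tau\ge\gamma\sigma_t\ \Big|\ \cF_t\Big)\ge\gamma.
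\]
\end{lemma}

\begin{proof}
Condition on $\cF_t$. Then $Z_t$ is a sum of independent centered variables whose laws belong to a fixed finite family of bounded laws. Choose $\lambda\ge3$ such that $\E X^4\le\lambda(\E X^2)^2$ for each law in the family. Expanding the fourth power gives $\E Z_t^4\le\lambda\sigma_t^4$. H\"older's inequality then gives $\E|Z_t|\ge\sigma_t/\sqrt\lambda$. As $Z_t$ is centered, its positive and negative parts both have mean at least $\sigma_t/(2\sqrt\lambda)$. By the Paley--Zygmund inequality,
\[
\Pb(\pm Z_t\ge\gamma_0\sigma_t\mid\cF_t)\ge\gamma_0,\qquad\gamma_0=1/(16\lambda).
\]
This also holds when $\sigma_t=0$. In particular, $\Pb(\pm Z_\tau\ge0\mid\cF_\tau)\ge\gamma_0$ for each $\tau>t$. Successive conditioning proves the lemma with $\gamma=\gamma_0^T$.
\end{proof}

\begin{lemma}\label{lem:core}
If $F$ confines at scale $\omega$, then $\core(F)$ is nonempty and confines at scale $\omega$.
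\end{lemma}

\begin{proof}
The vectors $U/\rho$ are uniformly bounded and $\omega\le\rho$, so $\E U(J\setminus F)/\rho\to0$. Any limit point of the feasible points $\E U/\rho$ is thus feasible and supported in $F$. Hence $\core(F)\neq\emptyset$.

Let $D=F\setminus\core(F)$. The maximum of $\mu(D)$ over feasible points supported in $F$ is zero. By LP duality there is $w$ with $w^\top b=0$ and $w^\top B_j\ge\mathbf 1\{j\in D\}$ for all $j\in F$. For this $w$, \eqref{eq:noise} gives
\begin{equation}\label{eq:M}
M:=\sum_tZ_t=w^\top BU\ge U(D)-C\,U(J\setminus F).
\end{equation}
So the negative part of $M$ is $o_P(\omega)$.

We show by induction on $t$ that $Z_t=o_P(\omega)$. For $\epsilon>0$, the event
\[
E=\Big\{\sigma_t>\epsilon\omega,\ \ \Big|\sum_{\tau<t}Z_\tau\Big|\le\gamma\epsilon\omega/2\Big\}
\]
belongs to $\cF_t$. Lemma~\ref{lem:anti} gives $\gamma\Pb(E)\le\Pb(M\le-\gamma\epsilon\omega/2)\to0$. The second condition in $E$ holds with probability tending to one, by the induction hypothesis. Therefore $\sigma_t=o_P(\omega)$. By the conditional Chebyshev inequality,
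\[
\Pb(|Z_t|>\epsilon\omega)\le\E\min\{1,\sigma_t^2/(\epsilon\omega)^2\}\to0.
\]
This completes the induction. Thus $M=o_P(\omega)$, and \eqref{eq:M} gives $U(D)=o_P(\omega)$.
\end{proof}

\begin{lemma}\label{lem:prune}
(a) If $F$ confines at scale $\omega$ and does not absorb $j$, then $U_j=o_P(\omega^2)$.

(b) If $F$ confines at scale $1$ and does not integrally absorb $j$, then $U_j=o_P(1)$.
\end{lemma}

\begin{proof}
Let $t=t(j)$.

(a) Choose $w$ orthogonal to $W_{t+1}(F)$ but not to $\Delta_j$. Then $\operatorname{Var}(w^\top\mathbf B_j)>0$, so $U_j\le C\sigma_t^2$. By \eqref{eq:noise},
\[
H+\sum_{\tau\ge t}Z_\tau=\sum_{t(i)>t}U_i\,w^\top B_i,
\qquad H:=\rho w^\top b+\sum_{\tau<t}Z_\tau-\sum_{t(i)\le t}U_i\,w^\top B_i .
\]
Only variables outside $F$ contribute to the sum over $t(i)>t$, so this sum is $o_P(\omega)$. Since $H$ is $\cF_t$-measurable, we may apply Lemma~\ref{lem:anti} with the sign of $H$. It shows that $|H+\sum_{\tau\ge t}Z_\tau|\ge\gamma\sigma_t$ with conditional probability at least $\gamma$. Hence $\sigma_t=o_P(\omega)$.

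(b) Let $X$ be $\rho b$ minus the sum of the columns realized in periods $1,\dots,t$. By \eqref{eq:cons}, $X\in L_{t+1}(F)$ whenever $U(J\setminus F)=0$. Choose $v,v'\in\cC_j$ with $v-v'\notin L_{t+1}(F)$. On the event $U_j\ge1$, select one arm counted by $U_j$. Condition on $\cF_t$ and on the period-$t$ transitions of all other arms. At least one of the outcomes $v,v'$ of the selected arm puts $X$ outside $L_{t+1}(F)$. Therefore
$p_{\min}\Pb(U_j\ge1)\le\Pb(U(J\setminus F)\ge1)\to0$.
\end{proof}

We now prove the lower bounds, using a deterministic optimal policy at each scale.

For (i), suppose that $g(\rho)=o(\rho^{2^{-d}})$ along a subsequence. Put $\omega_k=\rho^{2^{k-d}}$, so that $\omega_{k+1}=\omega_k^2$ and $\omega_d=\rho$. By \eqref{eq:loss} and Markov's inequality, $F_0$ confines at scale $\omega_0$. Suppose that $F_k$ confines at scale $\omega_k$, where $k<d$. By Lemma~\ref{lem:prune}(a), the set $\{j\in F_k:F_k\text{ absorbs }j\}$ confines at scale $\omega_{k+1}$. By Lemma~\ref{lem:core}, $F_{k+1}$ is nonempty and confines at that scale. We conclude that $F_d\ne\emptyset$, a contradiction.

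For (ii), suppose that $g(\rho)\to0$ along a sequence of scales not divisible by $q$. Then $G_0$ confines at scale $1$. By Lemmas~\ref{lem:prune}(b) and~\ref{lem:core}, so does every $G_k$, and hence $G_\infty$. For large $\rho$ in the sequence, some run therefore uses only variables of $G_\infty$. By \eqref{eq:cons}, $\rho b\in L_1(G_\infty)$, a contradiction.

For (iii), suppose that $g(\rho)>0$. Then some run of positive probability has $U(J\setminus F_0)\ge1$. This run has probability at least $p_{\min}^{\rho NT}$, and \eqref{eq:loss} gives the bound.

\subsection{The Upper Bounds}

Let $Y=\bar Y+\sum_{j\in Q}\Gamma_j\xi_j$ be the final target of Algorithm~\ref{alg}. Write $Y_t$ and $U_t$ for the restrictions to $J_t$. Corrections affect only later periods, so $Y_t$ is the target that was used in period $t$. We have
\begin{equation}\label{eq:track}
BY=\rho b+\sum_{j\in Q}\xi_j,\qquad B(U-Y)=\sum_{j\notin Q}\xi_j.
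\end{equation}
Put $\cE_t=\|U_t-Y_t\|$, with $\cE_0=0$ and $J_0=\emptyset$.

\begin{lemma}\label{lem:track}
If $Y_t\ge0$, then $\cE_t\le C\big(1+\cE_{t-1}+\sum_{j\in J_{t-1}\setminus Q}\|\xi_j\|\big)$.
\end{lemma}

\begin{proof}
Let $\delta_s=\sum_a(U_{t,s,a}-Y_{t,s,a})$. The rows $e_{t,s}$ of the second identity in \eqref{eq:track} give
\[
\|\delta\|\le\cE_{t-1}+\sum_{j\in J_{t-1}\setminus Q}\|\xi_j\|.
\]
The rows $f_{t,i}$ of the first identity show that $Y_t$, including its slack, uses each budget exactly. Since $Y_t\ge0$, the rounded-down requests fit within the budgets. The requests in state $s$ exceed the number of available arms by at most $|\delta_s|$. So the total error on variables with $a\ne0$ is at most $|\cS|A+\|\delta\|$. The errors on passive and slack variables are fixed linear combinations of these errors and $\delta$.
\end{proof}

Let $\mathcal G$ be the event that $\|\xi_j\|\le|\cS|\sqrt{\ell U_j}$ for all $j$. Given $\cF_{t(j)}$, each entry of $\xi_j$ is a centered binomial variable with $U_j$ trials. Hoeffding's inequality gives $\Pb(\mathcal G^c)=O(\rho^{-2})$. Since $\|U\|=O(\rho)$, the event $\mathcal G^c$ contributes $o(1)$ to \eqref{eq:loss}. Also $Y$ vanishes outside $F_0$, so
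\begin{equation}\label{eq:sumE}
U(J\setminus F_0)\le\sum_t\cE_t.
\end{equation}

\begin{lemma}\label{lem:finite}
If $d<\infty$, the Nested-Reserve Policy has gap $O\big(\rho^{2^{-d}}(\log\rho)^{1/2-2^{-d}}\big)$.
\end{lemma}

\begin{proof}
For fixed $\beta$, \eqref{eq:plan} gives $n_k=\Theta(\rho^{2^{k+1-d}}\ell^{\,1-2^{k+1-d}})$. It thus suffices to bound the gap by $O(\sqrt{n_0})$. For large $\rho$ we have $n_0\le\dots\le n_{d-1}$ and $\sum_{k\le d-2}n_k\le\rho/2$.

Let $\eta$ be half the smallest positive entry of the vectors $\mu^k$, and let $C_1=\sum_k\|\mu^k\|_\infty$. Then
\[
\eta\,n_{\lev(i)}\le\bar Y_i\le C_1n_{\lev(i)}\qquad\text{for }i\in F_0.
\]
Put $C_2=2C_1+1$ and $C_3=|\cS|\sqrt{C_2}\sum_{j\in Q}\|\Gamma_j\|$, using the operator norm. These constants do not depend on $\beta$. Fix a positive integer $\beta\ge C_3/\eta$.

We claim that for large $\rho$, on $\mathcal G$,
\begin{equation}\label{eq:claim}
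Y_i\ge0\quad\text{and}\quad U_i\le C_2n_{\lev(i)}\qquad\text{for all }i\in J.
\end{equation}
Assume this for the periods before $t$. Let $i\in J_t\cap F_0$ have level $k$. A correction $\Gamma_j\xi_j$ is supported in $F_{\lev(j)-1}$, so it affects $i$ only if $t(j)<t$ and $\lev(j)\le k+1$. Hence
\[
|Y_i-\bar Y_i|\le C_3\sqrt{\ell\,n_{\min\{k+1,d-1\}}}\le\eta n_k .
\]
The last inequality follows from the choice of $\beta$ when $k\le d-2$, and holds for large $\rho$ when $k=d-1$. Thus $0\le Y_i\le2C_1n_k$. For $i\notin F_0$ we have $Y_i=0$.

Variables outside $Q$ have level $0$. Applying Lemma~\ref{lem:track} in periods $1,\dots,t$ therefore gives $\cE_t=O(\sqrt{\ell n_0})$. This is at most $n_0$ for large $\rho$. Then $U_i\le Y_i+n_0\le C_2n_{\lev(i)}$ for all $i\in J_t$, which proves \eqref{eq:claim}.

By \eqref{eq:sumE}, \eqref{eq:claim} and Lemma~\ref{lem:track}, on $\mathcal G$,
\[
U(J\setminus F_0)\le C\Big(1+\sum_{j\notin Q}\|\xi_j\|\,\mathbf 1\{U_j\le C_2n_0\}\Big).
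\]
Since $\E[\|\xi_j\|\mid\cF_{t(j)}]\le|\cS|\sqrt{U_j}$, the right side has expectation $O(\sqrt{n_0})$. Now apply \eqref{eq:loss}.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $d=\infty$, the policy with $Q=F_\infty$ has gap $O(1)$.
\end{lemma}

\begin{proof}
On $\mathcal G$, the corrections are $O(\sqrt{\rho\ell})$. They are supported in $F_\infty$, where $\bar Y_i\ge c\rho$. So $Y\ge0$ for large $\rho$. For $j\notin Q$ we have $Y_j=0$, and thus $\|\xi_j\|\le2U_j=2|U_j-Y_j|$. Lemma~\ref{lem:track} gives $\cE_t\le C(1+3\cE_{t-1})$. Hence $\sum_t\cE_t=O(1)$ on $\mathcal G$, and \eqref{eq:sumE} completes the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
The modulus $q$ is finite if and only if $G_\infty\ne\emptyset$. When $q$ divides $\rho$, an integer-valued version of Algorithm~\ref{alg} has gap at most $e^{-c\rho}$ for large $\rho$.
\end{lemma}

\begin{proof}
If $G_\infty=\emptyset$, then $q=\infty$ because $b\ne0$. Assume that $G=G_\infty$ is nonempty, and fix a feasible $\mu$ with support $G$. For every $j$ choose a reference value $\hat B_j\in\cC_j$, and let $\hat B$ be the integer matrix with these columns.

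\emph{Integer corrections.}
The set $G$ integrally absorbs each of its variables. So for $j\in G$, every element of $\cC_j$ differs from $\hat B_j$ by an element of $L_{t(j)+1}(G)$. By backward induction, $L_t(G)$ is generated by the $\hat B_i$ with $i\in G$ and $t(i)\ge t$.

For $j\in G$, the nonzero vectors $\hat B_j-v$ with $v\in\cC_j$ form a basis of $\spn\Delta_j$. Each has an integer preimage under $\hat B$ that is supported on variables of $G$ later than $j$. Extend this choice linearly to a map $\hat\Gamma_j$, so that $\hat B\hat\Gamma_j\delta=\delta$.

\emph{An integer plan.}
Put
\[
z^*=\mu-\sum_{j\in G}\mu_j\hat\Gamma_j(\hat B_j-B_j).
\]
Then $z^*$ is supported in $G$ and $\hat Bz^*=B\mu=b$. As $\hat B$ and $b$ are integral, this system also has a rational solution supported in $G$. Hence $q<\infty$.

Let $q$ divide $\rho$. There is an integer vector $z^0$ supported in $G$ with $\hat Bz^0=\rho b$. The difference $\rho z^*-z^0$ lies in the kernel of $\hat B$ restricted to $G$, and this kernel has a basis of integer vectors. Rounding the coefficients in a fixed such basis gives an integer vector $z$, supported in $G$, with $\hat Bz=\rho b$ and $\|z-\rho z^*\|=O(1)$.

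\emph{The policy.}
Let $\hat\xi_j=\xi_j+U_j(\hat B_j-B_j)$. This is the sum of $\hat B_j-v$ over the columns $v$ realized at $j$. Run Algorithm~\ref{alg} with $\bar Y=z$, $Q=G$, and $\hat\Gamma_j\hat\xi_j$ in place of $\Gamma_j\xi_j$. The target $Y$ is integral and supported in $G$, and
\begin{align}
\hat B(U-Y)&=\sum_{j\notin G}\hat\xi_j,\label{eq:int1}\\
Y-\rho\mu&=(z-\rho z^*)+\sum_{j\in G}\hat\Gamma_j\big(\xi_j+(U_j-\rho\mu_j)(\hat B_j-B_j)\big).\label{eq:int2}
\end{align}
Suppose that $U_\tau=Y_\tau$ for all $\tau<t$. Then $\hat\xi_j=0$ for all earlier $j\notin G$. The period-$t$ rows of \eqref{eq:int1} show that $Y_t$ matches the current state counts and budgets exactly. So if $Y_t\ge0$, the algorithm sets $U_t=Y_t$.

Consider the event that $\|\xi_j\|\le\epsilon\rho$ for all $j$. As long as $U$ and $Y$ agree before period $t$, \eqref{eq:int2} shows that $D_t=\|Y_t-\rho\mu_t\|$ satisfies
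\[
D_t\le C\Big(1+\epsilon\rho+\sum_{\tau<t}D_\tau\Big).
\]
Hence $D_t\le C'(1+\epsilon\rho)$, with $C'$ independent of $\epsilon$. Choose $\epsilon<\min_{j\in G}\mu_j/(2C')$. For large $\rho$ we get $Y_t\ge0$, and by induction $U=Y$. Thus $U(J\setminus F_0)=0$ on this event. Its complement has probability $e^{-\Omega(\rho)}$ by Hoeffding's inequality, and \eqref{eq:loss} completes the proof.
\end{proof}

\subsection{Running Time}

Each of $F_0$, $F_k$ and $G_k$, together with a feasible point supported on it, is found by solving at most $|J|+1$ LPs. Absorption and the maps $\Gamma_j$ require only linear algebra over the rationals. Lattice bases, lattice membership and integer solutions of linear systems are obtained in polynomial time from the Hermite normal form \cite{kb}. When $q$ is finite, it is the least common denominator of the coordinates of $b$ in a basis of $L_1(G_\infty)$. Each sequence has at most $|J|$ rounds, and each round works with subsets of the original columns. During execution, the policy does polynomially many arithmetic operations on numbers of size polynomial in the input size and $\log\rho$. This completes the proof of Theorem~\ref{thm:main}.

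\section{Proofs of Corollaries~\ref{cor:nsc} and~\ref{cor:special}}

We say that $F$ \emph{visits} $(t,s)$ if it contains some $(t,s,a)$. If $F$ is the support of a feasible point, then it visits every possible successor of each of its state-action variables before period $T$.

\begin{lemma}\label{lem:rigid}
Let $m=1$ and let action $a$ cost $a$. Let $F$ be the support of a feasible point, and let period $t\ge2$ be rigid for $F$, with action $a(s)$ in each visited state $s$. If $j\in F\cap J_{t-1}$ has possible successors $s,s'$ with $a(s)\neq a(s')$, then $F$ does not absorb $j$.
\end{lemma}

\begin{proof}
Let $w=f_{t,1}-\sum_sa(s)e_{t,s}$, summed over visited states. Then $w$ is orthogonal to $W_t(F)$, but not to $e_{t,s}-e_{t,s'}\in\Delta_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nsc}]
By Theorem~\ref{thm:main}, $g$ is bounded if and only if $F_\infty\ne\emptyset$. In that case $F_\infty$ is a support of the required kind. Conversely, absorption is preserved when the absorbing set is enlarged. So any such support is contained in every $F_k$, by induction.

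The proof of the lower bound in (ii) shows that $\liminf g=0$ implies $G_\infty\ne\emptyset$, and Lemma~\ref{lem:exp} gives the converse. The same induction then applies to $G_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:special}]
(a) The only feasible point supported in $F_0$ is the optimal solution. Hence $F_1$ is either $F_0$ or empty, and $d\in\{1,\infty\}$.

(b) Suppose that period $t\ge2$ is rigid. The budget is tight and $0<K_{t,1}<N$, so both actions occur among the visited states. All transitions are possible, so Lemma~\ref{lem:rigid} removes every state-action variable of period $t-1$. Thus $d=1$.

Suppose instead that no period $t\ge2$ is rigid. We show by backward induction on $t\ge2$ that $L_t(F_0)$ contains $f_{t,1}$ and $e_{t,s}$ for every visited $(t,s)$. Modulo $L_{t+1}(F_0)$, every column of a variable $(t,s,a)\in F_0$ equals $e_{t,s}+af_{t,1}$. A slack variable, or two actions in one state, gives $f_{t,1}$. Each visited $e_{t,s}$ then follows. Consequently $G_\infty=F_0$.

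If period $1$ is not rigid, the same step gives $b\in L_1(F_0)$. If it is rigid, then
\[
\sum_sx_se_{1,s}+K_{1,1}f_{1,1}=\sum_sx_s\big(e_{1,s}+a(s)f_{1,1}\big)\in L_1(F_0),
\]
and again $b\in L_1(F_0)$. Hence $q=1$, and Lemma~\ref{lem:exp} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:depth}}

Let $E_t=\spn\{f_{\tau,i}:\tau\ge t,\ i\in[m]\}$, and define
\[
\phi(F)=\sum_{t=2}^T\dim\big(W_t(F)\cap E_t\big)\le m\binom T2.
\]
Let $F$ be the support of a feasible point. By backward induction, $e_{t,s}\in W_t(F)+E_t$ for every $(t,s)$ visited by $F$. Hence
\begin{equation}\label{eq:dec}
\Delta_j\subseteq W_{t+1}(F)+E_{t+1}\qquad\text{for all }j\in F\cap J_t.
\end{equation}

Assume that $d<\infty$. If $\phi(F_0)=m\binom T2$, then $E_t\subseteq W_t(F_0)$ for all $t\ge2$. By \eqref{eq:dec} this gives $F_1=F_0$, which is impossible. So $\phi(F_0)\le m\binom T2-1$.

Now let $1\le k\le d-1$, and suppose that $\phi(F_k)=\phi(F_{k-1})$. Then $W_t(F_k)\cap E_t=W_t(F_{k-1})\cap E_t$ for all $t\ge2$. Take $j\in F_k\cap J_t$ and $\delta\in\Delta_j$. By \eqref{eq:dec}, $\delta=v+v'$ with $v\in W_{t+1}(F_k)$ and $v'\in E_{t+1}$. Since $F_{k-1}$ absorbs $j$,
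\[
v'=\delta-v\in W_{t+1}(F_{k-1})\cap E_{t+1}\subseteq W_{t+1}(F_k).
\]
Thus $F_k$ absorbs all its variables. Then $F_{k+1}=F_k\neq\emptyset$, which is again impossible. So $\phi$ decreases strictly at each of these steps, and $0\le\phi(F_{d-1})\le m\binom T2-d$. \qed

\section{Proof of Theorem~\ref{thm:examples}}

We describe the examples by their dynamics and by a set of \emph{forbidden} triples $(t,s,a)$. There is one resource, action $a$ costs $a$, and the budget is $\rho K$ in every period. A policy may take forbidden actions. The \emph{loss} of a run is the number of forbidden actions taken plus the total slack.

\begin{lemma}\label{lem:embed}
Suppose that some family of policies has expected loss $o(\rho)$. Then rewards can be chosen to give a standard instance in which $g^\pi(\rho)=\Theta(\E_\pi[\mathrm{loss}])$, uniformly in $\pi$, and $F_0$ contains no forbidden or slack variable.
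\end{lemma}

\begin{proof}
Let $p_t(s,a)$ be the indicator of a forbidden triple. Let $h_t(s)$ be the expected number of forbidden actions of an arm that stays passive from $(t,s)$ onward, with $h_{T+1}=0$. Put
\[
r_t(s,a)=(T+1)a-p_t(s,a)+h_t(s)-\sum_{s'}P_t(s'|s,a)h_{t+1}(s').
\]
Then $r_t(s,0)=0$, and $r_t(s,a)>0$ for $a\ge1$. Let $V_0=(T+1)TK+\sum_sx_sh_1(s)$. By telescoping, every feasible $\mu$ satisfies
\[
r^\top\mu=V_0-\mu(\text{forbidden})-(T+1)\,\mu(\text{slack}).
\]
This applies to $\mu=\E U/\rho$, so the hypothesis gives $V=V_0$. Both conclusions follow. Finally, rescale the rewards into $[0,1]$, record the period in the state, and send each arm to an absorbing state after period $T$.
\end{proof}

\subsection{Proof of Part (a)}

\textbf{The instance.}
There are $\binom T2$ nonempty intervals in $\{2,\dots,T\}$. Choose $d$ distinct ones, $I_k=[\underline t_k,\bar t_k]$, ordered so that $\underline t_1\ge\dots\ge\underline t_d$. An arm \emph{runs} $I_k$ if, among periods $2,\dots,T$, it is active exactly on $I_k$. It \emph{idles} if it is passive in all of them.

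Nothing is forbidden in period $1$. Afterwards, each arm has a required schedule. Actions that depart from it are forbidden and do not change it. Let $K=2d$. There are $4d$ classes, each with $\rho$ arms.
\begin{itemize}
\item \emph{Fillers of class $k\in[d]$.} A filler that is active in period $1$ must run $I_k$. Otherwise it must idle.
\item \emph{Sources of class $k\in[d]$.} A source that is active in period $1$ is \emph{enrolled}. Sources of class $d$ are enrolled under either action. A source that is not enrolled must idle. On entering period $2$, an enrolled source becomes \emph{noisy} or \emph{flexible} by a first fair coin.
\begin{itemize}
\item A noisy source is told, by a second fair coin tossed on entering period $\underline t_k$, either to run $I_k$ or to idle.
\item A flexible source with $k<d$ chooses between running $I_{k+1}$ and idling, by its action in period $\underline t_{k+1}$. For $k=d$ it must idle.
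\end{itemize}
\item \emph{Ballast of class $i\in[2d]$.} In period $t\ge2$ it must be active if $i\le2d-|\{k:t\in I_k\}|$, and passive otherwise.
\end{itemize}
In period $1$, any actions of the fillers and sources are feasible, and ballast can fill the remaining budget exactly. If all arms follow their schedules and exactly $\rho$ fillers and sources run each $I_k$, then every later budget is also used exactly.

Write $n_k$ for the number of enrolled sources of class $k$, so that $n_d=\rho$, and set $n_0=0$. Let $M_k$ be the number of noisy sources that are told to run $I_k$. Put
\[
\nu_k=\rho^{2^{k-d}}(\log\rho)^{1-2^{k-d}},\qquad\text{so that}\quad\nu_{k-1}=\sqrt{\nu_k\log\rho}.
\]
We must show that the least expected loss is $\Theta(\sqrt{\nu_1})$.

\smallskip\noindent\textbf{Upper bound.}
For $k=d,\dots,2$, enroll $n_{k-1}=\lceil16\sqrt{n_k\log\rho}\,\rceil$ sources of class $k-1$. Then $n_k=\Theta(\nu_k)$. For each $k$, activate $\rho-\lfloor(n_k+n_{k-1})/4\rfloor$ fillers of class $k$.

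The variable $M_k$ is binomial with parameters $n_k$ and $1/4$. By Hoeffding's inequality, with probability $1-O(\rho^{-2})$ the following hold for all $k\ge2$: we have $|M_k-n_k/4|\le n_{k-1}/16$, and class $k-1$ has at least $n_{k-1}/3$ flexible sources. On this event, for large $\rho$,
\[
0\le\lfloor(n_k+n_{k-1})/4\rfloor-M_k\le n_{k-1}/3.
\]
In period $\underline t_k$, start this number of flexible sources of class $k-1$. Then exactly $\rho$ fillers and sources run $I_k$.

For $I_1$, keep any excess noisy sources passive, or leave the shortfall as slack. This costs at most $T|M_1-\lfloor n_1/4\rfloor|$. If any step cannot be carried out, keep all arms passive from then on. The expected loss is $O(\sqrt{\nu_1})$. In particular, Lemma~\ref{lem:embed} applies.

\smallskip\noindent\textbf{An inequality for all policies.}
Let $n_{<k}=\sum_{i<k}n_i$. We claim that
\begin{equation}\label{eq:key}
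\E[\mathrm{loss}\mid\cF_1]\ge c\,y\,e^{-Cy^2/n_k}\qquad\text{whenever }y>0\text{ and }2n_{<k}\le y\le n_k/16.
\end{equation}
For $2\le t\le T$, let $\Lambda_t$ be the number of arms whose required schedule is active in period $t$, minus $\rho K$. Put $\Lambda_{T+1}=0$. Then $|\Lambda_t|$ is at most the loss incurred in period $t$. So the total loss is at least $|D|$, where $D=\Lambda_{\bar t_k}-\Lambda_{\bar t_k+1}$.

An arm scheduled to run $I_i$ contributes $1$ to $D$ if $\bar t_i=\bar t_k$, contributes $-1$ if $\underline t_i=\bar t_k+1$, and contributes $0$ otherwise. We separate four groups of arms.
\begin{itemize}
\item The contributions of ballast, fillers and unenrolled sources are fixed in period $1$.
\item Enrolled sources of classes below $k$ contribute at most $n_{<k}$ in absolute value.
\item Noisy sources of class $k$ contribute $M_k$.
\item Every other source can only idle or run an interval $I_i$ with $i>k$. If $\underline t_i<\underline t_k$, its schedule is determined by $\cF_{\underline t_k-1}$. If $\underline t_i=\underline t_k$, then $\bar t_i\ne\bar t_k$ and it contributes $0$.
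\end{itemize}
Let $\mathcal H$ be generated by $\cF_{\underline t_k-1}$ and all the first coins. We have shown that $|D|\ge|H+M_k|-n_{<k}$ for some $\mathcal H$-measurable $H$.

Given $\mathcal H$, the variable $M_k$ is binomial with parameters $n'$ and $1/2$, where $n'$ is the number of noisy sources of class $k$. Given $\cF_1$, we have $n'\ge n_k/2$ with probability at least $1/2$. We use the standard lower bound on binomial tails: there are absolute constants $c,C$ such that
\[
\Pb\big(\mathrm{Bin}(n',1/2)\ge n'/2+y\big)\ge ce^{-Cy^2/n'}\qquad\text{for }0\le y\le n'/8.
\]
By symmetry of the binomial law, $\Pb(|H+M_k|\ge y\mid\mathcal H)$ obeys the same lower bound for every value of $H$. On this event the loss is at least $y/2$. This proves \eqref{eq:key}.

\smallskip\noindent\textbf{Lower bound.}
Consider a deterministic policy of least expected loss, so that the $n_k$ are deterministic. We show by downward induction on $k$ that $\max_{i\le k}n_i=\Omega(\nu_k)$. This holds for $k=d$.

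Assume it for some $k\ge2$, and let $i\le k$ attain the maximum. Take $y=\epsilon\sqrt{n_i\log\rho}$, where $C\epsilon^2<2^{-d}$ for the constant $C$ in \eqref{eq:key}. For large $\rho$ we have $y\le n_i/16$. If $n_{<i}\le y/2$, then \eqref{eq:key} gives expected loss $\Omega(\rho^{2^{1-d}-C\epsilon^2})$. This exceeds the upper bound $O(\sqrt{\nu_1})$ for large $\rho$. Hence $n_{<i}>y/2=\Omega(\nu_{k-1})$, which completes the induction.

Thus $n_1=\Omega(\nu_1)$. Applying \eqref{eq:key} with $k=1$ and $y=\sqrt{n_1}$ gives expected loss $\Omega(\sqrt{\nu_1})$. This proves the stated rate. By Theorem~\ref{thm:main}, the rate forces the depth to be $d$.

\smallskip\noindent\textbf{Proportional policies.}
For such a family there are constants $u_k\ge0$ with $\E|n_k-\rho u_k|=O(\sqrt\rho)$ and $u_d=1$. Let $k$ be the least index with $u_k>0$. By Markov's inequality, there is $C'>0$ such that for large $\rho$, with probability at least $1/2$, both $n_{<k}\le C'\sqrt\rho$ and $n_k\ge\rho u_k/2$. Applying \eqref{eq:key} with $y=2C'\sqrt\rho$ gives expected loss $\Omega(\sqrt\rho)$.

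\subsection{Proof of Part (b)}

Let $T=d+1$, $A=2$ and $N=K=d$, with classes $1,\dots,d$. Only action $1$ is allowed, apart from the following exceptions.
\begin{itemize}
\item Every arm of class $1$ is \emph{disturbed} in period $2$.
\item An arm of class $k\ge2$ may take any action in period $k$. If it takes $0$ or $2$, it is disturbed in period $k+1$.
\item For an arm disturbed in period $t$, a fair coin tossed on entering that period makes either $0$ or $2$ its only allowed action in that period.
\end{itemize}

Let $X_t$ be the sum, over the arms disturbed in period $t$, of their allowed action minus one. Then $|X_t|\le\rho$. For $2\le t\le d$, cancel $X_t$ by giving action $0$ or $2$ to exactly $|X_t|$ arms of class $t$. Given the past, $X_{t+1}$ is then a sum of $|X_t|$ independent signs. Hence
\[
\E|X_2|\le\sqrt\rho,\qquad \E|X_{t+1}|\le\sqrt{\E|X_t|}.
\]
In the last period, remove any excess by changing $X_{d+1}$ actions from $2$ to $1$. The loss is $|X_{d+1}|$, and its mean is at most $\rho^{2^{-d}}$. By Lemma~\ref{lem:embed}, $g(\rho)=O(\rho^{2^{-d}})$.

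It remains to show that $F_d=\emptyset$. Period $d+1$ is rigid for $F_0$. Suppose that $k<d$, that $F_k\ne\emptyset$, and that period $d+1-k$ is rigid for $F_k$. If $d-k\ge2$, Lemma~\ref{lem:rigid} removes the actions $0$ and $2$ of class $d-k$ in period $d-k$. That period is then rigid for $F_{k+1}$. If $d-k=1$, the lemma removes the only allowed first action of class $1$, so $F_d=\emptyset$.

The depth is therefore at most $d$. Theorem~\ref{thm:main} gives $g(\rho)=\Omega(\rho^{2^{-d}})$, and the upper bound shows that the depth is exactly $d$. This completes the proof of Theorem~\ref{thm:examples}. \qed

\end{document}
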